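\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\RS}{\mathcal{R}(S)}
\newcommand{\GS}{\mathcal{G}(g,S)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large \textbf{On the functions approximable by radial basis function neural networks with fixed centroids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We consider RBF neural networks with $k$ arbitrary fixed centroids in $\R^d$, $d\geq 2$. We show that all of them satisfy one explicit functional equation with $(k+1)!$ terms, so that every set of positive measure contains a cycle. Conversely, up to a finite dimensional space of polynomials, the continuous solutions of the equation are exactly the sums of $k$ continuous radial functions, and the residual of the equation bounds the error of approximation from both sides. For centroids with algebraic coordinates, we prove that a continuous function can be approximated by the networks if and only if they interpolate it on every finite set.

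\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

Radial basis function (RBF) neural networks are a standard tool for fitting and classifying multivariate data. Each hidden unit of such a network responds to the distance from the input to a point called its centroid. If the centroids may be chosen freely, then under mild conditions on the activation function the networks approximate every continuous function uniformly on compact sets (see Park and Sandberg \cite{Park}, Liao, Fang and Nuttle \cite{Lia}). In practice, however, the centroids are often chosen first and then kept fixed.

Ismayilova and Ismayilov \cite{II} introduced RBF networks with shifts and studied them in this situation. Let $S=\{\cc_1,\ldots,\cc_k\}$ be a set of $k$ distinct points of $\R^d$, let $g:\R\to\R$, and put
\begin{gather*}
\GS=\operatorname{span}\{g(\|\x-\cc_j\|-\nu):\ 1\leq j\leq k,\ \nu\in\R\},\\
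\RS=\Big\{\sum_{j=1}^k g_j(\|\x-\cc_j\|):\ g_j\in C(\R)\Big\}.
\end{gather*}
The spaces $C(\R)$ and $C(\R^d)$ carry the topology of uniform convergence on compact sets. We call $g$ \textit{admissible} if it is continuous and its shifts span a dense subspace of $C(\R)$. By results of Schwartz \cite{Sch}, this includes the usual sigmoidal and bell-shaped activations (see \cite{II}). For admissible $g$, the space $\GS$ is clearly dense in $\RS$.

It is observed in \cite{II} that, by a theorem of Vitushkin and Henkin \cite{Vit}, $\RS$ is not dense in $C(X)$ if $d\geq2$ and the compact set $X$ has interior points. For the same question with infinitely many centroids, see Agranovsky and Quinto \cite{AQ}. A second obstruction to density found in \cite{II} is a \textit{cycle}, that is, a finite set on which the values of all the networks satisfy a common linear relation. For two centroids, cycles are well understood. They decide the density problem for a large class of sets \cite{II} and are used to compute the error of approximation \cite{ABM}. For arbitrary $k$, we ask the following.

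\smallskip

1) Do cycles exist for every finite set of centroids?

2) Which functions can the networks approximate, and do cycles detect them?

\smallskip

A count of parameters suggests a negative answer to the first question. A cycle of $n$ points has $dn$ coordinates, and they must satisfy at least $kn/2$ equations. For $k>2d$ there are more equations than unknowns.

For ridge functions $g_j(\mathbf{a}_j\cdot\x)$ the answers are known. Each summand is annihilated by a difference operator, these operators commute, and their product gives a cycle of $2^k$ points. Diaconis and Shahshahani \cite{DS} showed that the corresponding differential equations characterize smooth ridge sums up to a polynomial. Aliev and Ismailov \cite{AI}, addressing a problem of Buhmann and Pinkus \cite{BP}, proved that a smooth sum of arbitrary ridge functions is a sum of smooth ones and a polynomial. The polynomial can be omitted for rational directions \cite[Section 2.2]{Notes}, but not in general \cite{Cex}. These arguments do not carry over to radial functions, because rotations about different centroids do not commute.

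In this paper we replace the product of differences by a determinant. In Section 2 it gives a cycle of $(k+1)!$ points in every set of positive measure. This extends the non-density statement above to many sets without interior points and to discontinuous activations. In Section 3 we prove the converse, which is our main result. The determinant characterizes $\RS$ up to a finite dimensional space of polynomials, and it measures the error of approximation in the way finite differences do in Whitney's theorem \cite{Wh}. In Section 4 we remove the polynomials when the centroids have algebraic coordinates. To our knowledge, results of this kind were previously available only for two centroids.

Throughout the paper $d\geq 2$, and $K=SO(d)$ is the rotation group with its Haar probability measure $dU$. A function is called radial if it depends only on $\|\x\|$.

\bigskip

\begin{center}
{\large \textbf{2. Cycles with respect to arbitrary centroids}}
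\end{center}

We begin with the definition from \cite{II}.

\bigskip

\textbf{Definition 2.1.} \textit{Distinct points $\x_1,\ldots,\x_n$ with real weights $\lambda_1,\ldots,\lambda_n$, not all zero, form a cycle with respect to $S$ if for every $j$ and every $t\geq0$ the weights of the points with $\|\x_i-\cc_j\|=t$ add up to zero. The cycle annihilates a function $f$ if $\sum_i\lambda_if(\x_i)=0$.}

\bigskip

A function $f:\R^d\to\R$ is annihilated by all cycles if and only if
\begin{equation*}
f(\x)=\sum_{j=1}^k g_j(\|\x-\cc_j\|)\quad\text{with arbitrary } g_j:\R\to\R \tag{2.1}
\end{equation*}
(cf. \cite{Ism}). Indeed, regard $f$ as a linear functional on finitely supported measures. The cycles are the nonzero elements of the kernel of the linear map that sends a measure to its $k$ images under $\x\mapsto\|\x-\cc_j\|$. Formula (2.1) says that $f$ factors through this map.

Let $\U=(U_0,\ldots,U_k)\in K^{k+1}$ and $\y\in\R^d$. For each permutation $\pi$ of $\{0,1,\ldots,k\}$ define a point $\x_\pi$, and then an operator $\Lambda_\U$, by
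\begin{equation*}
\x_\pi=U_{\pi(0)}^{-1}\Big(\y-\sum_{j=1}^kU_{\pi(j)}\cc_j\Big),\qquad
\Lambda_\U f(\y)=\sum_\pi\sgn(\pi)f(\x_\pi). \tag{2.2}
\end{equation*}

The following theorem answers the first question.

\bigskip

\textbf{Theorem 2.1.} \textit{For any set $S$ of $k$ centroids the following statements hold.}

\textit{(a) Every function of the form (2.1) satisfies $\Lambda_\U f=0$ for all $\U\in K^{k+1}$.}

\textit{(b) If $X\subset\R^d$ has positive Lebesgue measure, then $\U$ and $\y$ can be chosen so that the $(k+1)!$ points $\x_\pi$ are distinct and lie in $X$. With the weights $\sgn(\pi)$ they form a cycle.}

\bigskip

\textbf{Proof.} (a) Applying $U_{\pi(0)}$ to $\x_\pi-\cc_j$, we get
\begin{equation*}
\|\x_\pi-\cc_j\|=\Big\|\y-\sum_{l\neq j}U_{\pi(l)}\cc_l-\big(U_{\pi(0)}+U_{\pi(j)}\big)\cc_j\Big\|.
\end{equation*}
Interchanging $\pi(0)$ and $\pi(j)$ preserves the right-hand side and reverses the sign of $\pi$. So the terms $\sgn(\pi)g_j(\|\x_\pi-\cc_j\|)$ cancel in pairs.

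(b) We may assume that $X$ is bounded. Consider the motions $\gamma_\pi(\x)=U_{\pi(0)}\x+\sum_jU_{\pi(j)}\cc_j$, so that $\x_\pi=\gamma_\pi^{-1}(\y)$. As $\U\to(I,\ldots,I)$, the characteristic function of each set $\gamma_\pi(X)$ tends in $L^1$ to that of $X+\sum_j\cc_j$. Hence $Y=\bigcap_\pi\gamma_\pi(X)$ has positive measure for all $\U$ near $(I,\ldots,I)$.

For $\pi\neq\pi'$, the equation $\gamma_\pi=\gamma_{\pi'}$ defines a proper real analytic subset of the connected manifold $K^{k+1}$. Indeed, if $\pi(0)\neq\pi'(0)$, it forces two of the rotations to coincide. Otherwise it reads
\begin{equation*}
\sum_{m\neq\pi(0)}U_m\big(\cc_{\pi^{-1}(m)}-\cc_{\pi'^{-1}(m)}\big)=0,
\end{equation*}
and the left-hand side is not constant, because one of the differences is nonzero. Thus we can choose $\U$ near $(I,\ldots,I)$ so that all $\gamma_\pi$ are distinct. Two distinct affine maps agree only on a null set, so the points $\x_\pi\in X$ are distinct for almost every $\y\in Y$. They form a cycle by (a).

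\bigskip

\textbf{Corollary 2.1.} \textit{Assume $X\subset\R^d$ is a compact set of positive measure. There is $f\in C(X)$ with $\max_X|f|=1$ such that $\sup_X|f-H|\geq1$ for every function $g:\R\to\R$ and every $H\in\GS$.}

\bigskip

\textbf{Proof.} Take the cycle from Theorem 2.1 and a continuous $f$ with $|f|\leq1$ and $f(\x_\pi)=\sgn(\pi)$. Then $\sum_\pi\sgn(\pi)(f-H)(\x_\pi)=(k+1)!$, and the claim follows.

\bigskip

\begin{center}
{\large \textbf{3. Characterization and error of approximation}}
\end{center}

In this section we show that the cycles (2.2) detect all but finitely many of the linear constraints on the networks. Let $B_t$ be the closed ball of radius $t$ about the origin, and put
\begin{equation*}
\rho=\sum_{j=1}^k\|\cc_j\|,\qquad \|f\|_t=\max_{B_t}|f|,\qquad \omega(f,t)=\max_{\U\in K^{k+1}}\|\Lambda_\U f\|_t .
\end{equation*}
For $0\leq s\leq\infty$, let $\mathcal{R}^s$ be the space of sums $\sum_jF_j(\x-\cc_j)$ with radial $F_j\in C^s(\R^d)$. Thus $\mathcal{R}^0=\RS$.

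\bigskip

\textbf{Theorem 3.1.} \textit{For any set $S$ of $k$ centroids there exist a finite dimensional space $\PP$ of polynomials and a number $a>0$ with the following properties.}

\textit{(a) A function $f\in C^s(\R^d)$, $0\leq s\leq\infty$, satisfies $\Lambda_\U f=0$ for all $\U\in K^{k+1}$ if and only if $f\in\mathcal{R}^s+\PP$.}

\textit{(b) For every $R>\rho$ there is a constant $C=C(S,R)$ such that for all $f\in C(\R^d)$}
\begin{equation*}
\frac{\omega(f,R-\rho)}{(k+1)!}\ \leq\ \inf_{h\in\RS+\PP}\|f-h\|_R\ \leq\ C\,\omega(f,R+a). \tag{3.1}
\end{equation*}

\bigskip

We need two lemmas. The first one separates a centroid from the others. By a polynomial in $U\in K$ we mean a polynomial in the entries of $U$. The dot product is extended to $\mathbb{C}^d$ bilinearly.

\bigskip

\textbf{Lemma 3.1.} \textit{There is an even integer $N\geq2$ with the following property. For every $j$ and every real homogeneous polynomial $p$ of degree $N$, there is a real polynomial $b(U,\xi)$ such that for all $\xi\in\mathbb{C}^d$}
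\begin{equation*}
\int_Kb(U,\xi)\,e^{\xi\cdot U(\cc_j-\cc_l)}\,dU=
\begin{cases}p(\xi),&l=j,\\ 0,&l\neq j.\end{cases} \tag{3.2}
\end{equation*}
\textit{For $p(\xi)=(\xi\cdot\xi)^{N/2}$, one can take $b$ to be a polynomial in $U^{-1}\xi$.}

\bigskip

\textbf{Proof.} Fix $j$ and put $\varphi_l(\xi)=e^{\xi\cdot(\cc_j-\cc_l)}$, so that $\varphi_j=1$. For a real skew-symmetric matrix $Z$ let
\begin{equation*}
L_Z\varphi(\xi)=\frac{d}{d\theta}\varphi(e^{\theta Z}\xi)\Big|_{\theta=0}.
\end{equation*}
Let $\mathcal{A}$ be the algebra of operators generated by all $L_Z$ and by multiplications by complex polynomials. The vectors $(A\varphi_1/\varphi_1,\ldots,A\varphi_k/\varphi_k)$, $A\in\mathcal{A}$, form a submodule $\mathcal{M}$ of $\mathbb{C}[\xi]^k$. Let $J$ be the ideal generated by the determinants of all $k\times k$ matrices with rows in $\mathcal{M}$.

We claim that $J$ has no zero $\zeta\neq0$. Assume the contrary. Then the values at $\zeta$ of the elements of $\mathcal{M}$ lie in a hyperplane. Hence there is $\varphi=\sum_lt_l\varphi_l$, with $t_l$ not all zero, such that $A\varphi(\zeta)=0$ for all $A\in\mathcal{A}$. Taking for $A$ the powers of $L_Z$, we see by analyticity that $\varphi(e^{\theta Z}\zeta)=0$ for all $Z$ and $\theta$.

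Choose a two-dimensional subspace of $\R^d$ such that the orthogonal projection onto it, extended complex linearly, vanishes neither at $\zeta$ nor at any $\cc_l-\cc_{l'}$, $l\neq l'$. A generic subspace will do. Let $e^{\theta Z}$ be the rotation of this subspace through the angle $\theta$. Then $\varphi_l(e^{\theta Z}\zeta)=e^{\ell_l(z)}$, where $\ell_l$ is a Laurent polynomial in $z=e^{i\theta}$. For $l\neq l'$, the difference $\ell_l-\ell_{l'}$ is a constant plus $\zeta'\cdot e^{-\theta Z}\mathbf{v}'$, where $\zeta'$ and $\mathbf{v}'$ are the projections of $\zeta$ and $\cc_{l'}-\cc_l$. The last term has mean zero in $\theta$. It does not vanish identically, since the vectors $e^{-\theta Z}\mathbf{v}'$ span the subspace. So $\ell_l-\ell_{l'}$ is not constant, and $e^{\ell_l-\ell_{l'}}$ is not a rational function.

It follows that the functions $e^{\ell_l}$ are linearly independent over $\mathbb{C}(z)$. Indeed, dividing a shortest relation by one of its terms and differentiating would give a shorter nontrivial relation. This contradicts $\sum_lt_le^{\ell_l}=0$ and proves the claim.

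By Hilbert's Nullstellensatz, $J$ contains all homogeneous polynomials of some even degree $N\geq2$, which we take to be the same for all $j$. By Cramer's rule, $J\cdot\mathbb{C}[\xi]^k\subset\mathcal{M}$. So for each homogeneous $p$ of degree $N$ there is $A_p\in\mathcal{A}$ with $A_p\varphi_j=p$ and $A_p\varphi_l=0$ for $l\neq j$. Expand $p(U\eta)=\sum_{|\alpha|=N}w_\alpha(U)\eta^\alpha$. Then the right-hand side of (3.2) equals
\begin{equation*}
\sum_{|\alpha|=N}\int_Kw_\alpha(U)\,(A_{\xi^\alpha}\varphi_l)(U^{-1}\xi)\,dU.
\end{equation*}
For $p=(\xi\cdot\xi)^{N/2}$ it also equals $\int_K(A_p\varphi_l)(U^{-1}\xi)\,dU$.

It remains to integrate by parts. For each $A\in\mathcal{A}$ and each polynomial $w(U,\xi)$, there is a polynomial $b(U,\xi)$ such that
\begin{equation*}
\int_Kw(U,\xi)(A\varphi)(U^{-1}\xi)\,dU=\int_Kb(U,\xi)\varphi(U^{-1}\xi)\,dU
\end{equation*}
for all entire $\varphi$. It suffices to check this for the generators of $\mathcal{A}$. For a multiplication it is obvious. For $A=L_Z$, the invariance of $dU$ gives $b=\frac{d}{d\theta}w(Ue^{\theta Z},\xi)|_{\theta=0}$. In both cases $b$ is a polynomial in $U^{-1}\xi$ if $w$ is. Since $\varphi_l(U^{-1}\xi)=e^{\xi\cdot U(\cc_j-\cc_l)}$, we obtain (3.2). Finally, we may replace the coefficients of $b$ by their real parts. This preserves (3.2) for real $\xi$, and hence for all $\xi$.

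\bigskip

The second lemma is a standard consequence of the theory of spherical harmonics. Here $\Delta$ is the Laplacian.

\bigskip

\textbf{Lemma 3.2.} \textit{Let $q\geq1$ and let $w$ be a real polynomial on $K$. There is $n_0$ such that, whenever $\Delta^qh=0$ in an open ball about the origin, the function $\y\mapsto\int_Kw(U)h(U^{-1}\y)\,dU$ is a polynomial of degree less than $n_0$ in that ball.}

\bigskip

\textbf{Proof.} The spaces $\mathcal{H}_m$ of real homogeneous harmonic polynomials of degree $m$ are pairwise inequivalent irreducible real representations of $K$. The left translates of $w$ span a finite dimensional representation $W$. For $Y\in\mathcal{H}_m$, the map $v\mapsto\int_Kv(U)Y(U^{-1}\,\cdot\,)\,dU$ from $W$ to $\mathcal{H}_m$ commutes with $K$. So it is zero unless $\mathcal{H}_m$ occurs in $W$, which happens for only finitely many $m$.

Both $h$ and the integral in the lemma are annihilated by $\Delta^q$, and hence are real analytic. The homogeneous part of degree $i$ of the Taylor series of $h$ at the origin is also annihilated by $\Delta^q$. So it has the Almansi form $\sum_{\nu<q}\|\y\|^{2\nu}Y_{i-2\nu}$ with $Y_m\in\mathcal{H}_m$. By the previous paragraph, it contributes nothing to the integral once $i\geq n_0$, where $n_0$ depends only on $q$ and $w$.

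\bigskip

\textbf{Proof of Theorem 3.1.} Let $\delta_{\mathbf{v}}$ be the unit mass at $\mathbf{v}$. By (2.2), $\Lambda_\U f$ is the determinant of the matrix with the rows
\begin{equation*}
\big(f\circ U_m^{-1},\ \delta_{U_m\cc_1},\ \ldots,\ \delta_{U_m\cc_k}\big),\qquad m=0,\ldots,k,
\end{equation*}
where products are convolutions. Let $b_1,\ldots,b_k$ be polynomials in $(U,\xi)$. Put $U_0=I$. For $j=1,\ldots,k$, convolve row $j$ with $b_j(U_j,\partial)\delta_{-U_j\cc_j}$ and integrate over $U_j$. Since the determinant is linear in each row, we obtain the identity of distributions
\begin{equation*}
\det\begin{pmatrix}
f&\delta_{\cc_1}&\cdots&\delta_{\cc_k}\\
M_1f&\mu_{11}&\cdots&\mu_{1k}\\
\vdots&\vdots&&\vdots\\
M_kf&\mu_{k1}&\cdots&\mu_{kk}
\end{pmatrix}=Ef, \tag{3.3}
\end{equation*}
where
\begin{gather*}
M_jf(\y)=\int_Kb_j(U,\partial_\y)\big[f(\cc_j+U^{-1}\y)\big]\,dU,\qquad
\mu_{jl}=\int_Kb_j(U,\partial)\delta_{U(\cc_l-\cc_j)}\,dU,\\
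Ef(\y)=\int_{K^k}\Big(\prod_{j=1}^kb_j(U_j,\partial)\,\Lambda_{(I,U_1,\ldots,U_k)}f\Big)\Big(\y+\sum_{j=1}^kU_j\cc_j\Big)\,dU_1\cdots dU_k.
\end{gather*}

Suppose that $b_j$ is given by Lemma 3.1 for the index $j$ and a polynomial $p_j$. Convolution with $\mu_{jl}$ multiplies $e^{\xi\cdot\y}$ by the left-hand side of (3.2). Hence $\mu_{jj}=p_j(\partial)\delta_0$ and $\mu_{jl}=0$ for $l\neq j$, and (3.3) becomes
\begin{equation*}
p_1(\partial)\cdots p_k(\partial)f=\sum_{j=1}^k\delta_{\cc_j}*\prod_{l\neq j}p_l(\partial)\,M_jf+Ef. \tag{3.4}
\end{equation*}

We use (3.4) only when each $p_j$ is a monomial of degree $N$ or $(\xi\cdot\xi)^{N/2}$. Fix the finitely many corresponding polynomials $b_j$. Choose $L\geq kN$ so that their degrees in $\xi$ are at most $L/k$, and put $q=kN/2$. Choose $n_0$ so that Lemma 3.2 holds for this $q$ and for all the coefficients $w(U)$ of these polynomials. Put
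\begin{equation*}
n=n_0+kN,\qquad m=n_0+L.
\end{equation*}
Let $\PP$ be the space of polynomials of degree less than $n$ that are annihilated by all $\Lambda_\U$.

By Theorem 2.1, every $\Lambda_\U$ annihilates $\RS+\PP$. This gives the ``if'' part of (a). It also gives the first inequality in (3.1), because $\|\x_\pi\|\leq\|\y\|+\rho$.

For the second inequality, write
\begin{equation*}
\|f\|_{t,i}=\max_{|\alpha|\leq i}\|\partial^\alpha f\|_t,\qquad \omega_i(f,t)=\max_\U\|\Lambda_\U f\|_{t,i}.
\end{equation*}
Below, $C$ denotes constants that do not depend on $f$. For sufficiently smooth $f$, and with $E$ as in (3.4), the definitions give
\begin{equation*}
\omega_i(f,t)\leq C\|f\|_{t+\rho,i},\qquad \|Ef\|_{t,i}\leq C\omega_{i+L}(f,t+\rho). \tag{3.5}
\end{equation*}

\smallskip

\textit{Step 1. Reduction to a smooth function.} Apply (3.3) with $b_1=\cdots=b_k=1$. Then each $M_jf$ is radial and as smooth as $f$, and $\mu_{jj}=\delta_0$. For $l\neq j$, $\mu_{jl}$ is the uniform probability measure on the sphere of radius $\|\cc_l-\cc_j\|$ about the origin, and its Fourier transform is $O(\|\xi\|^{-1/2})$. Hence
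\begin{equation*}
\kappa=\delta_0-\det(\mu_{jl})
\end{equation*}
is a compactly supported radial measure whose Fourier transform has the same decay. Expand (3.3) along the top row. The cofactors of the entries $\delta_{\cc_j}$ are radial functions. So $f-\kappa*f$ is the sum of an element of $\RS$ and a function bounded on each $B_t$ by $\omega(f,t+\rho)$.

Fix an integer $m_1\geq m+L$. For large $\nu$, the convolution power $\psi=\kappa^{*\nu}$ is a compactly supported radial function of class $C^{m_1}$. Put $f_1=\psi*f$. Then
\begin{equation*}
f-f_1=(\delta_0+\kappa+\cdots+\kappa^{*(\nu-1)})*(f-\kappa*f).
\end{equation*}
Convolution with a compactly supported radial measure preserves each $\mathcal{R}^s$ and commutes with $\Lambda_\U$. Therefore there is $a_1>0$, independent of $f$ and $t$, such that
\begin{equation*}
f=f_1+r_1+e_1,\qquad r_1\in\RS,\qquad \|e_1\|_t+\omega_{m_1}(f_1,t)\leq C\omega(f,t+a_1) \tag{3.6}
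\end{equation*}
for all $t$. Moreover, $r_1\in\mathcal{R}^s$ if $f\in C^s$. We put $a=a_1+3\rho+2$ and $\varepsilon=\omega(f,R+a)$.

\smallskip

\textit{Step 2. Reduction to a polyharmonic function.} Apply (3.4) to $f_1$ with all $p_j=(\xi\cdot\xi)^{N/2}$. Now $b_j(U,\xi)=\beta_j(U^{-1}\xi)$ for a polynomial $\beta_j$, so the function
\begin{equation*}
M_jf_1(\y)=\int_K(\beta_j(\partial)f_1)(\cc_j+U^{-1}\y)\,dU
\end{equation*}
is radial. Together with (3.5) and (3.6), this gives
\begin{equation*}
\Delta^qf_1=r+Ef_1,\qquad r\in\mathcal{R}^{m_1-L},\qquad \|Ef_1\|_{R+2\rho+2,\,m}\leq C\varepsilon.
\end{equation*}
If $v\in C^i(\R^d)$ is radial and $i\geq1$, then the field $\x\int_0^1\tau^{d-1}v(\tau\x)\,d\tau$ is the gradient of a radial function $u\in C^{i+1}(\R^d)$, and $\Delta u=v$. Applying this $q$ times to each summand of $r$, we find $r_2\in\mathcal{R}^{m_1-L}$ with $\Delta^qr_2=r$.

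Let $\Phi$ be a locally integrable fundamental solution of $\Delta^q$. Let $\chi$ be a smooth function that equals $1$ on $B_{R+2\rho+1}$ and is supported in $B_{R+2\rho+2}$. Put
\begin{equation*}
e_2=\Phi*(\chi Ef_1),\qquad h=f_1-r_2-e_2.
\end{equation*}
Then $\|e_2\|_{R+2\rho,\,m}\leq C\varepsilon$, $h\in C^m(\R^d)$, and $\Delta^qh=0$ in the interior of $B_{R+2\rho+1}$. Since $\Lambda_\U r_2=0$, it follows from (3.5) and (3.6) that
\begin{equation*}
\omega_m(h,R+\rho)\leq C\varepsilon. \tag{3.7}
\end{equation*}

\smallskip

\textit{Step 3. Reduction to a polynomial.} Any monomial of degree $kN$ is a product $p_1\cdots p_k$ of monomials of degree $N$. Apply (3.4) to $h$ with these $p_j$. By Lemma 3.2 applied to $h(\cc_j+\cdot)$, each $M_jh$ is a polynomial of degree less than $n_0$ in the interior of $B_{R+\rho+1}$. So any further derivative of order $n_0$ annihilates the sum over $j$ in (3.4) on $B_R$. By (3.5) and (3.7),
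\begin{equation*}
\|\partial^\alpha h\|_R\leq C\omega_{n_0+L}(h,R+\rho)\leq C\varepsilon\qquad\text{for all }|\alpha|=n. \tag{3.8}
\end{equation*}
By Taylor's formula, there is a polynomial $P$ of degree less than $n$ with $\|h-P\|_R\leq C\varepsilon$. Thus
\begin{equation*}
\|f-r_1-r_2-P\|_R\leq C\varepsilon.
\end{equation*}
Applying $\Lambda_\U$, we get $\omega(P,R-\rho)\leq C\varepsilon$. On the finite dimensional space of polynomials of degree less than $n$, the seminorm $\omega(\cdot,R-\rho)$ has kernel $\PP$, because $\Lambda_\U$ maps polynomials to polynomials. Hence $\|P-P_0\|_R\leq C\varepsilon$ for some $P_0\in\PP$. This proves (b).

\smallskip

\textit{Step 4. The exact equation.} Let $f\in C^s(\R^d)$ and $\Lambda_\U f=0$ for all $\U$. Then $e_1$, $Ef_1$ and $e_2$ vanish identically, so $h=f-r_1-r_2$ does not depend on $R$. By (3.8) with $\varepsilon=0$, it is a polynomial of degree less than $n$. It is annihilated by all $\Lambda_\U$, so $h\in\PP$. We know that $r_1\in\mathcal{R}^s$. If $s$ is finite, we run the argument with $m_1\geq s+L$, which does not change $\PP$ and gives $r_2\in\mathcal{R}^s$. If $s=\infty$, then $f_1\in C^\infty$ and $r_2\in\mathcal{R}^\infty$. This proves (a).

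\bigskip

Theorems 2.1 and 3.1 immediately give the radial counterpart of the theorem of Aliev and Ismailov.

\bigskip

\textbf{Corollary 3.1.} \textit{Assume $f\in C^s(\R^d)$, $0\leq s\leq\infty$, has the form (2.1) with arbitrary, possibly nonmeasurable, functions $g_j$. Then $f\in\mathcal{R}^s+\PP$.}

\bigskip

Next we identify the limits of networks. Fix a complement $\PP'$ of $\PP\cap\RS$ in $\PP$.

\bigskip

\textbf{Corollary 3.2.} \textit{For any finite $S$, the space $\RS$ is closed in $C(\R^d)$. Hence $\overline{\GS}=\RS$ for every admissible $g$.}

\bigskip

\textbf{Proof.} By Theorem 3.1(a), $V=\RS\oplus\PP'$ is closed in $C(\R^d)$, so it is a Fr\'echet space. The map $(g_1,\ldots,g_k,P)\mapsto\sum_jg_j(\|\x-\cc_j\|)+P$ from $C(\R)^k\times\PP'$ onto $V$ is linear and continuous, hence open. The set $V\setminus\RS$ is the image of the open set $\{P\neq0\}$, so $\RS$ is closed in $V$.

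\bigskip

\begin{center}
{\large \textbf{4. RBF networks with algebraic centroids}}
\end{center}

By Corollary 3.1, a continuous function annihilated by all cycles differs from an element of $\RS$ by a polynomial. Whether this polynomial is needed depends on the arithmetic of the centroids.

\bigskip

\textbf{Theorem 4.1.} \textit{Assume that all coordinates of the centroids are algebraic numbers and that $g$ is admissible. For $f\in C^s(\R^d)$, $0\leq s\leq\infty$, the following statements are equivalent:}

\textit{(a) $f$ can be approximated by networks from $\GS$ uniformly on compact sets;}

\textit{(b) on every finite set, $f$ coincides with some network from $\GS$;}

\textit{(c) every cycle annihilates $f$;}

\textit{(d) $f\in\mathcal{R}^s$.}

\bigskip

The proof uses the following lemma, which rests on the classical injectivity of the module of polynomials (see \cite{Nor}). The facts from commutative algebra used here can be found in \cite{Eis}.

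\bigskip

\textbf{Lemma 4.1.} \textit{There is a linear projection $\Pi$ from the space of all real functions on $\mathbb{Q}^n$ onto the space $\mathrm{Pol}$ of real polynomials that commutes with all translations.}

\bigskip

\textbf{Proof.} The ring $B=\R[[\partial_1,\ldots,\partial_n]]$, with maximal ideal $\mathfrak{m}$, acts on $\mathrm{Pol}$. We first recall why this module is injective. Let $\phi:J\to\mathrm{Pol}$ be a homomorphism defined on an ideal of $B$. Since $J$ is finitely generated, $\phi$ vanishes on some $\mathfrak{m}^iJ$. By the Artin--Rees lemma, it then vanishes on some $J\cap\mathfrak{m}^{i'}$. So the functional $b\mapsto\phi(b)(0)$ extends to a functional on $B$ that vanishes on $\mathfrak{m}^{i'}$. Such a functional has the form $b\mapsto(bQ)(0)$ with $Q\in\mathrm{Pol}$. Evaluating it at $\partial^\alpha b$ for all $\alpha$, we get $\phi(b)=bQ$ for $b\in J$. Baer's criterion now gives injectivity.

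Let $A=\R[\mathbb{Q}^n]$ be the algebra spanned by the translations. Map it to $B$ by sending the translation by $\mathbf{v}$ to $e^{-\mathbf{v}\cdot\partial}$. This is compatible with the two actions on $\mathrm{Pol}$. The algebra $A$ is the increasing union of the Laurent polynomial rings $\R[\frac1{i!}\mathbb{Z}^n]$, and $B$ is the completion of each of them at its augmentation ideal. So $B$ is flat over each of these Noetherian rings. By the equational criterion for flatness, it is flat over $A$. Therefore the functor
\begin{equation*}
\operatorname{Hom}_A(\,\cdot\,,\mathrm{Pol})=\operatorname{Hom}_B(B\otimes_A\,\cdot\,,\mathrm{Pol})
\end{equation*}
is exact, and the identity map of $\mathrm{Pol}$ extends $A$-linearly to all functions on $\mathbb{Q}^n$.

\bigskip

\textbf{Proof of Theorem 4.1.} Since $g$ is admissible, (d) implies (a). The restrictions of the networks to a finite set form a closed subspace, so (a) implies (b). Clearly, (b) implies (c).

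Assume (c). Then $f$ has the form (2.1), and by Corollary 3.1 we have $f=r+P$ with $r\in\mathcal{R}^s$ and $P\in\PP$. Thus $P(\x)=\sum_jG_j(\x-\cc_j)$ with arbitrary radial functions $G_j$. It suffices to show that the $G_j$ can be replaced by radial polynomials.

Let $\mathbb{F}\subset\R$ be a number field, of degree $\nu$, that contains the coordinates of the centroids. For $\y\in\mathbb{F}^d$ and for $U\in K$ with entries in $\mathbb{F}$, we have
\begin{equation*}
P(U^{-1}\y)=\sum_{j=1}^kG_j(\y-U\cc_j).
\end{equation*}
Identify $\mathbb{F}^d$ with $\mathbb{Q}^{\nu d}$. The left-hand side is a polynomial in the rational coordinates of $\y$. Applying $\Pi$, we see that the same equations hold with the polynomials $H_j=\Pi(G_j|_{\mathbb{F}^d})$ in place of $G_j$. That is,
\begin{equation*}
P(\x)=\sum_{j=1}^kH_j\big(U(\x-\cc_j)\big),\qquad \x\in\mathbb{F}^d. \tag{4.1}
\end{equation*}

Let $\sigma_1=\mathrm{id},\sigma_2,\ldots,\sigma_\nu$ be the embeddings of $\mathbb{F}$ into $\mathbb{C}$. The vector $(\sigma_1t,\ldots,\sigma_\nu t)$ is obtained from the rational coordinates of $t\in\mathbb{F}$ by an invertible complex linear map. Hence $H_j(\y)=Q_j(\sigma_1\y,\ldots,\sigma_\nu\y)$ with complex polynomials $Q_j$. In (4.1), take for $U$ the Cayley transform $T(Z)=(I-Z)^{-1}(I+Z)$ of a skew-symmetric matrix $Z$ over $\mathbb{F}$. We find that the equation
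\begin{equation*}
P(\x_1)=\sum_{j=1}^kQ_j\big(T(Z_1)(\x_1-\sigma_1\cc_j),\ \ldots,\ T(Z_\nu)(\x_\nu-\sigma_\nu\cc_j)\big) \tag{4.2}
\end{equation*}
holds whenever $\x_i=\sigma_i\x$ and $Z_i=\sigma_iZ$ for all $i$. These tuples are the images of all rational points under an invertible linear map. So they are Zariski dense in the space of all tuples of complex vectors $\x_i$ and complex skew-symmetric matrices $Z_i$. Thus (4.2) is an identity of rational functions.

Put $\x_i=0$ and $Z_i=0$ for $i\geq2$, and let $\widetilde Q_j(\y)=Q_j(\y,-\sigma_2\cc_j,\ldots,-\sigma_\nu\cc_j)$. Since the Cayley transforms of real skew-symmetric matrices are dense in $K$, we obtain
\begin{equation*}
P(\x)=\sum_{j=1}^k\widetilde Q_j\big(U(\x-\cc_j)\big)\qquad\text{for all }\x\in\R^d,\ U\in K.
\end{equation*}
Integrating over $K$ and taking real parts, we represent $P$ as a sum of radial polynomials in $\x-\cc_j$. This proves (d).

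\bigskip

For algebraic centroids we can therefore estimate the error of approximation by the networks themselves.

\bigskip

\textbf{Corollary 4.1.} \textit{Under the assumptions of Theorem 4.1, there are finitely many cycles, depending only on $S$, whose functionals $F_1,\ldots,F_p$ have the following property. For every sufficiently large $R$ there is $C=C(S,R)$ such that for all $f\in C(\R^d)$}
\begin{equation*}
\inf_{H\in\GS}\|f-H\|_R\leq C\Big(\omega(f,R+a)+\sum_{i=1}^p|F_i(f)|\Big).
\end{equation*}

\bigskip

\textbf{Proof.} By Theorem 4.1, no nonzero element of $\PP'$ is annihilated by all cycles. So we can choose finitely many cycles for which $\sum_i|F_i(\cdot)|$ is a norm on $\PP'$. Let $R>\rho$ be so large that they lie in $B_R$. The proof of Theorem 3.1(b) gives $f=r+P+e$ with $r\in\RS$, $P\in\PP'$ and $\|e\|_R\leq C\omega(f,R+a)$. Since $F_i(P)=F_i(f)-F_i(e)$, the required bound holds for $\|P\|_R$, and hence for $\|f-r\|_R$. Finally, $r$ can be approximated by networks.

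\bigskip

The assumption on the centroids in Theorem 4.1 cannot be dropped when $d\geq3$. For ridge functions, a quadratic counterexample with seven directions in $\R^3$ is given in \cite{Cex}. The following example transfers this phenomenon to radial functions.

\bigskip

\textbf{Example 4.1.} Let $d\geq3$, let $\tau>0$ be transcendental, and put
\begin{equation*}
t_j=(\tau+j)^{-1/2},\qquad \cc_j=(t_j,t_j^2,0,\ldots,0),\qquad j=1,\ldots,7.
\end{equation*}
We show that $f(\x)=x_1^2$ satisfies (c) but not (a). With $u=\|\x\|^2$, $v=-2x_1$ and $w=-2x_2$, we have
\begin{equation*}
q_j:=\|\x-\cc_j\|^2-\|\cc_j\|^2=u+t_jv+t_j^2w.
\end{equation*}
The point $(u,v,w)$ takes every value in the open set $4u>v^2+w^2$. On this set, continuous functions of $q_j$ are annihilated by $\partial_v^2-\partial_u\partial_w$ in the sense of distributions, while $v^2=4f$ is not. So $f\notin\RS$, and (a) fails by Corollary 3.2.

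Since $\tau$ is transcendental, there is a derivation $D$ of the field $\R$ with $D\tau=-2$. Then $Dt_j=t_j^3$, and
\begin{equation*}
Dq_j=(Du+t_jDv+t_j^2Dw)+t_j^3(v+2t_jw).
\end{equation*}
The numbers $a_j=\prod_{l\neq j}(t_j-t_l)^{-1}$ satisfy $\sum_ja_jt_j^i=0$ for $0\leq i\leq5$ and $\sum_ja_jt_j^6=1$. Hence
\begin{equation*}
\sum_{j=1}^7a_j(Dq_j)^2=2D(w^2)+v^2+\alpha vw+\beta w^2
\end{equation*}
with some constants $\alpha$ and $\beta$. Interpolating the quartic $t\mapsto(u+tv+t^2w)^2$ at the points $t_j$, we see that $vw$ and $w^2$ are linear combinations of the $q_j^2$. As $D$ is additive, $D(w^2)$ is a sum of functions of the individual $q_j$. The same is therefore true of $v^2$. Thus $f$ has the form (2.1), and (c) holds.

\bigskip

\textbf{Remark.} The restriction $d\geq2$ in this paper is necessary. On the line, the points of a cycle that have nonzero weight form a set symmetric about each centroid, so two centroids admit no cycle at all. Two questions are left open. We do not know whether Theorem 4.1 holds for all centroids when $d=2$. We also have not determined the size of the shortest cycle for $k$ generic centroids; Theorem 2.1 gives only the upper bound $(k+1)!$.

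\end{document}
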